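# A Certificate-Free Proof of Missing Data Recovery in Unions and Sums of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao, Wang, Chow, Berger and Seversky gave an exact recovery guarantee for partially observed matrices whose columns lie in low-dimensional subspaces or in their pairwise sums. Their argument imports a theorem on matrix completion with corrupted columns. We give a self-contained proof with no golfing scheme, no oracle problem and no constructed dual certificate. Missing entries are handled by one entrywise $\ell_1$ inequality, and corrupted columns are absorbed into a small change of metric. The sampling conditions, the convex program and the success probabilities are retained. The printed statement fails on degenerate matrices, so we prove it for almost every matrix, after repairing two auxiliary steps of the method.**

***Index Terms*—Matrix completion, union and sums of subspaces, corrupted columns, contraction principle**

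## I. Introduction

A matrix of full rank can be determined by few of its entries if each column lies in one of $k$ subspaces of dimension at most $r$ [2]. Gao et al. [1] also allow columns in the sum of two of these subspaces. Their main result, [1, Theorem 1], asserts that $O(r^2N\log^3n)$ random noiseless entries of an $n\times N$ matrix suffice to recover the subspaces and any fixed column.

Their method collects columns near a random seed and fits a subspace to them by convex optimization. The difficulty is to show that the fit is exact although entries are missing and some of the columns come from sums. In [1] this step is quoted from Chen et al. [3].

This paper replaces that step by two short arguments.

1. The $\ell_1$ norm of *every* error matrix is controlled by its observed entries and by its component normal to the low-rank model (Lemma 3). This takes one application of the contraction principle.
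2. The corrupted columns can be eliminated from the program, at the price of replacing $\|L\|_*$ by $\|BL\|_*$ for a well-conditioned $B$ (Lemma 4). The first inequality then forces the error to vanish.

The only probabilistic results quoted are the Chernoff, Bernstein, symmetrization and contraction inequalities. The noisy case, [1, Theorem 2], is not treated.

Section II gives the model and the related work. Section III states the method and the theorem, with the corrections to [1]. Section IV concludes, and the Appendix contains the proofs.

## II. Problem Formulation

### A. Model and assumptions

Let $S^1,\dots,S^k\subset\mathbb R^n$ be nonzero subspaces of dimension at most $r$, with orthonormal bases $U^i$. Put $S^{ij}=S^i+S^j$, so that $S^{ii}=S^i$. Each column of $X\in\mathbb R^{n\times N}$ is of one of two kinds:

- *pure of type $i$*: it lies in $S^i$ and has norm at most one;
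- *mixed of type $\{i,j\}$*: it lies in $S^{ij}$ but in neither summand.

There are $p_iN$ pure columns of type $i$, and $q_iN$ mixed columns whose type contains $i$. Let $p_*=\min_ip_i$. Each entry is observed independently with probability $p_0$, and $\Omega$ is the observed set.

"Almost every $X$" refers to Lebesgue measure, with the subspaces, column types and parameters fixed and each column ranging over its own $S^i$ or $S^{ij}$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{1,2}$ for the sum of the column norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. A subscript $\Omega$ or $\omega$ sets the entries outside that set to zero. A subspace $T$ *fits* $x$ on $\omega$ if $x_\omega\in T_\omega$. Two columns $x,y$ with common observed set $\omega$ have *partial distance* $\sqrt{n/|\omega|}\,\|(x-y)_\omega\|$.

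Let $S^i_\epsilon$ consist of the points of the unit ball of $S^i$ at distance at least $\epsilon$ from every $S^{jj'}$ with $j,j'\ne i$. The following assumptions come from [1].

**A1 (Coherence).** Every row of every $U^i$ has squared norm at most $\nu/n$, where $\nu:=\mu_1r$. In particular $\nu\ge1$.

**A2 (Separation).** $\|(U^i)^TU^j\|\le\theta<1/3$ for $i\ne j$.

**A3 (Distribution).** Let $\epsilon_0\in(0,1)$ and $\sigma=\epsilon_0/\sqrt3$. There are $v_0,v_1,v_3\in(0,1]$ such that, for every $i$ and every $x\in S^i_{\epsilon_0}$:

1. at least $v_0p_iN$ columns lie in $S^i_{\epsilon_0}$;
2. at least $v_1\sigma^rp_iN$ pure columns of type $i$ lie within $\sigma$ of $x$;
3. at most $v_3(\frac{\epsilon_0}{1-\theta})^{2r}q_iN$ mixed columns whose type contains $i$ lie within $\epsilon_0$ of $x$.

In [1], A3 is posited for a whole interval of radii, with constants depending on the radius. We assume it at the working radius $\epsilon_0$. Lemma 2 also uses item 2 at radius $\epsilon_0/6$, where we call the constant $\tilde v_1$. The lower bound on mixed columns assumed in [1] is not needed.

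### B. Connections to existing works

The seed-and-neighborhood strategy is due to Eriksson, Balzano and Nowak [2], and Lemma 1 follows the counting in [1], [2]. The proof in [1] combines this strategy with the detection theorem of [4] and the completion theorem of [3]. The latter is proved by solving an oracle problem and constructing a dual certificate with the golfing scheme of Gross [5]; see also Recht [6]. The recent analyses [7], [8] reach the optimal sampling rate for uncorrupted matrices, again through certificates. Our argument gives a rate quadratic in $\mu_1r$, as [1] does.

The proof of Lemma 3 adapts a device from $\ell_1$ subspace embeddings, found in Talagrand [9] and in Cohen and Peng [10]: apply contraction, then bound a projected sign vector entrywise. Rademacher averages over nuclear norm balls give prediction bounds in [11]. Gong, Lai and Ma [12] control sampled $\ell_1$ norms on the tangent space by chaining. We have not found Lemma 3 or the reduction in Lemma 4 in earlier work.

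Splitting a Bernoulli sample into independent samples is standard [13]. Checking candidates on held-out generic columns follows Pimentel-Alarcón and Nowak [14].

## III. Recovery Method and Performance Guarantee

### A. Recovery method

Put $p'=3p_0/(4-p_0)$ and $p''=p_0/4$, so that $(1-p')(1-p'')=1-p_0$. Assign each observed entry to $\Omega'$ only, to $\Omega''$ only, or to both, with probabilities proportional to $p'(1-p'')$, $(1-p')p''$ and $p'p''$. Then $\Omega'$ and $\Omega''$ are independent Bernoulli samples of rates $p'$ and $p''$. Also choose $h=\lfloor n/p_*\rfloor$ *test columns* uniformly at random.

**Subroutine 1 (Neighbor selection, using $\Omega'$).**

1. Draw $s_0$ seeds independently and uniformly from all columns. Drop those with fewer than $\zeta_0$ observations.
2. For each seed, sample $\ell=l_0n$ columns uniformly among the other non-test columns that share at least $t_0$ observed positions with it. Drop the seed if there are too few.
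3. Retain those at partial distance less than $\epsilon_0/\sqrt2$ from the seed.
4. If more than $2n$ remain, keep $2n$ at random. The result is the neighbor matrix $M$.

**Subroutine 2 (Subspace estimation, using $\Omega''$).** Let $\Gamma$ be the part of $\Omega''$ in $M$. Solve

$$\min_{L,C}\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{s.t.}\quad(L+C)_\Gamma=M_\Gamma,\tag{1}$$

breaking ties by least Frobenius norm. The column space of $L$ is a *candidate*.

**Subroutine 3 (Refinement and completion).**

1. Discard candidates that violate the bound in A1 or fit no test column on $\Omega''$.
2. Order the rest by increasing dimension, and within a dimension by decreasing number of test columns fitted.
3. In this order, keep a candidate if its orthonormal basis $W$ satisfies $\|W^TW'\|\le1/3$ for every basis $W'$ already kept.
4. To complete a column, find a kept subspace that fits it on $\Omega$ or, failing that, a sum of two that does. Return the vector in that space that agrees with the observations.

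The selection rule, program (1) and the completion rule are those of [1]. Two auxiliary steps differ.

- *Splitting replaces thinning.* The proof in [1] thins the observations to remove the bias of step 2 of Subroutine 1, but step 3 also depends on them. Splitting removes both dependences.
- *The refinement is corrected.* In [1], a candidate is kept only if it is not contained in the span of those already kept. That rule returns at most $n$ subspaces, whereas A1–A3 allow $k>n$.

### B. Performance analysis of noiseless measurements

Fix $c>0$ and let $\delta_0=cn^{-5}$. Take any integers

$$s_0\ge\frac{\log(k/\delta_0)}{v_0p_*},\qquad l_0\ge\frac{2}{v_1\sigma^rp_*}.\tag{2}$$

The values in [1, (17), (18)] qualify. With $\Lambda=\log(2s_0l_0n/\delta_0)$, set

$$\zeta_0=\eta_1\nu^2\log^3(4\beta_0n),\qquad t_0=\Big\lceil\frac{24\nu\Lambda}{1-2\theta}\Big\rceil,$$

where $\beta_0\in[1,2]$. This $\zeta_0$ is the one used in the proof of [1, Lemma 3]. As in [1, Lemma 6], we require $t_0\le\zeta_0$. Our $t_0$ is smaller than the one there, so the requirement is weaker.

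For a constant $K\ge1$, set

$$b=C_0\sqrt{n\log n/p_0},\qquad\lambda=5\sqrt K\,\nu b/n.\tag{3}$$

Call a seed *good* if it lies in some $S^i_{\epsilon_0}$. The pure columns of type $i$ in its neighbor matrix are *inliers*, and the others are *outliers*. The role of $K$ is expressed by the following property.

**(R)** With probability at least $1-\delta_0$, the inliers in every neighbor matrix of a good seed span $S^i$, and an orthonormal basis $V$ of their row space has squared row norms at most $K\nu/n$.

The proof in [1] takes (R) with $K=1$ for granted when it applies [3]; see the hypotheses of [1, Lemma 9]. We do not have to assume (R), because A3 implies it with

$$K_0=\frac{12}{\tilde v_1(\sigma/6)^{r+2}}.$$

**Theorem 1.** *Assume A1–A3, $n\ge32$ and $t_0\le\zeta_0$. Let $K=K_0$, or let $K\ge1$ be any constant for which (R) holds. There are $C_0,\eta_1,\eta_2>0$, depending only on $c$ and $K$, such that the following holds for almost every $X$. If $p_0\ge\underline p$ and*

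$$\underline p\ge2\eta_1\mu_1^2r^2\log^3(4\beta_0n)/n,\tag{4}$$

$$N\ge2l_0n\,(6s_0l_0n/\delta_0)^{-\frac{72\mu_1^2r^2}{(1-5\theta)^2}\log\underline p},\tag{5}$$

$$\frac{q_i}{p_i}\le\frac{\eta_2v_1(1-\theta)^{2r}}{36v_3(\sqrt3\epsilon_0)^r}\cdot\frac{\underline p^2}{(1+\frac{2\mu_1r}{\underline p\sqrt n})^2\mu_1^3r^3\log^6(4\beta_0n)}\quad\forall i,\tag{6}$$

*then the method recovers $\{S^1,\dots,S^k\}$ with probability at least $1-(6+s_0)\delta_0$. From these subspaces, it recovers any fixed column with probability at least $1-(4k(k-1)+2)\delta_0$. Whenever the first bound is positive, the subspaces and the column are in fact recovered together with probability at least $1-3\delta_0$.*

Conditions (4)–(6) are [1, (20)–(22)]. Under the tacit hypothesis $K=1$ of [1], the constants depend on $c$ alone. Without it they also depend on $r$, $\epsilon_0$ and $\tilde v_1$.

From (5) and (6), the proof uses only the weaker conditions

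$$N\ge2\ell p_0^{-2t_0},\qquad v_3\Big(\frac{\epsilon_0}{1-\theta}\Big)^{2r}q_i\le\gamma\,v_1\sigma^rp_i,\qquad\text{where }\gamma:=\frac{\eta_2p_0}{\nu^2\log n}.\tag{7}$$

The exceptional null set has probability zero when the columns are drawn independently from densities, which is the case that motivates A3 in [1]. No method can dispense with it, as the following example shows.

Take $k=2$, $r=1$, $p_0=1$ and $\epsilon_0=1/2$, and work in the plane of two orthonormal vectors with entries $\pm n^{-1/2}$. Choose a finite subset of the unit disc that is invariant under rotation by $45^\circ$ and is $0.01$-dense in the disc, on the axes and on the diagonals. Add $m$ copies of each of the eight points of norm $3/4$ on these four lines.

The added diagonal points are more than $1/2$ from the axes. Hence A3 holds at radius $1/2$ with $v_0,v_1$ bounded below and $v_3=O(1/m)$, and its item 2 holds at radius $1/12$. For large $n$ and $m$, conditions (4) and (6) hold, and repeating all columns gives (5). By symmetry, the two axes and the two diagonals are equally valid answers for the same $X$.

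## IV. Conclusion

The convex program behind the guarantee of [1] can be analyzed with one uniform $\ell_1$ inequality and one change of metric. Because the inequality holds for all error matrices at once, the dependence of that metric on the observations causes no difficulty. We do not know whether this approach can reach a sampling rate linear in $\mu_1r$.

## Appendix

### A. Standard inequalities and elementary facts

**Chernoff** [15], [16]. Let $Z$ be a sum of $[0,1]$-valued terms, either independent or sampled uniformly without replacement. For $0\le t\le1$,

- $\mathbb P(Z\le(1-t)m)\le e^{-t^2m/2}$ if $\mathbb EZ\ge m$;
- $\mathbb P(Z\ge(1+t)m)\le e^{-t^2m/3}$ if $\mathbb EZ\le m$.

For positive semidefinite $d\times d$ terms of norm at most one with $\mathbb EZ\succeq mI$, the first bound holds for $\lambda_{\min}(Z)$ with an extra factor $d$.

**Bernstein** [17, Theorem 1.6]. Let $Z_a$ be independent centered $d_1\times d_2$ matrices with $\|Z_a\|\le w$. If $\|\sum\mathbb EZ_aZ_a^T\|$ and $\|\sum\mathbb EZ_a^TZ_a\|$ are at most $v$, then

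$$\mathbb P\Big(\Big\|\sum Z_a\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+wt/3}\Big).$$

**Symmetrization and contraction** [18, Lemma 6.3 and Theorem 4.12]. Let $\xi_a\ge0$ be independent bounded variables, and let $\varepsilon_a$ be independent uniform signs, independent of them. For a bounded set $\mathcal D$ of vectors and a convex nondecreasing $\Phi:\mathbb R_+\to\mathbb R_+$,

$$\mathbb E\,\Phi\Big(\sup_{z\in\mathcal D}\Big|\sum_a(\xi_a-\mathbb E\xi_a)|z_a|\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{z\in\mathcal D}\Big|\sum_a\varepsilon_a\xi_az_a\Big|\Big).$$

**Constants.** Write $p=p_0$. We choose $C_0\ge8$ large, then $\eta_2=1/(1600C_0^2K)$, and then $\eta_1$ large. By (3) and (4),

$$\lambda\le\tfrac12,\qquad32\gamma n\lambda^2=\tfrac12,\qquad\gamma\le\tfrac1{32},\qquad\gamma n\ge2\eta_1\eta_2\log^2n.\tag{8}$$

An event holds *with high probability* (w.h.p.) if these choices make its failure probability at most $n^{-D}$, for any prescribed constant $D$. By (4) and (8), this covers every tail whose exponent is of order $n$, $np/(K\nu)$ or $\gamma n$.

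Except in Lemma 6, we may assume $(6+s_0)\delta_0<1$. Then $k\le1/p_*\le s_0\le1/\delta_0$ and $h\le n/\delta_0$. So only polynomially many w.h.p. events occur below. We fix $D=D(c)$ so that their failure probabilities sum to at most $\delta_0/2$.

**Sums of three vectors.** Let $z=\sum z_l$ have at most three terms, taken from distinct subspaces $S^i$. By A1 and A2,

$$\|z\|_\infty\le\sqrt{\nu/n}\sum\|z_l\|,\qquad\|z\|^2\ge(1-2\theta)\sum\|z_l\|^2.\tag{9}$$

**Regular index sets.** Let $\omega\subset\{1,\dots,n\}$ be a Bernoulli sample of rate $\rho\ge p/8$. Let $W,W'$ be orthonormal bases that satisfy the bound in A1, with rows $w_a^T,w_a'^T$. Then w.h.p.

$$\Big\|\rho^{-1}\sum_{a\in\omega}w_aw_a'^T-W^TW'\Big\|\le\tfrac1{100}.$$

This is Bernstein's inequality for the terms $(\mathbf 1_{a\in\omega}/\rho-1)w_aw_a'^T$, with $v=w=\nu/(n\rho)$.

Call $\omega$ *regular* for a family of subspaces if this bound holds for all pairs of members, equal pairs included. For a sum $z=\sum z_l$ of vectors from the members, expanding the square gives

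$$\big|\rho^{-1}\|z_\omega\|^2-\|z\|^2\big|\le\tfrac1{100}\Big(\sum\|z_l\|\Big)^2.\tag{10}$$

In the setting of (9), since $\frac13-\frac3{100}>\frac14$, it follows that

$$\|z_\omega\|^2\ge\frac\rho4\sum\|z_l\|^2.\tag{11}$$

**The null set.** Fix a column $x$, and let $E$ be the space $S^i$ or $S^{ij}$ of its type. Consider all the $S^{jj'}$, together with the outputs of Subroutine 2 on every set of other columns and every observation pattern. This is a finite family, and it depends measurably on the other columns only.

For each member $T$ and each $\omega$, the subspace $\{z\in E:z_\omega\in T_\omega\}$ is either all of $E$ or null in $E$. By Fubini's theorem, almost every $X$ therefore satisfies

$$x_\omega\in T_\omega\ \Longrightarrow\ E_\omega\subset T_\omega\tag{12}$$

for all such $x$, $T$ and $\omega$. We fix such an $X$.

### B. Skeleton of the proof of Theorem 1

We first check (7). Its second condition follows directly from (6). For the first, note that $3(1-5\theta)^2\le4(1-2\theta)$ and $(1-5\theta)^2\le1$ on $[0,1/3]$. Hence $2t_0\le66\nu^2\Lambda/(1-5\theta)^2$, and (5) gives $N\ge2\ell p^{-2t_0}$.

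*1) Selection of local neighbor matrices.*

**Lemma 1.** *Outside an event of probability $3\delta_0/2$, the following holds w.h.p. Every $S^i_{\epsilon_0}$ contains a seed. Every good seed has a neighbor matrix with at least $n$ inliers and at most $32\gamma n$ outliers. The outliers of a seed in $S^i_{\epsilon_0}$ lie in sums $S^{ij}$.*

**Lemma 2.** *Property (R) holds with $K=K_0$.*

Lemma 2 can be skipped if (R) is granted, as it is in [1].

*2) Local subspace estimation.* Let $n\le m\le2n$. Let $U\in\mathbb R^{n\times d}$ and $V\in\mathbb R^{m\times d}$ have orthonormal columns, with squared row norms at most $\nu/n$ and $K\nu/n$ respectively. Write $\Delta^\perp=(I-UU^T)\Delta(I-VV^T)$.

**Lemma 3.** *If $\Gamma$ is a Bernoulli sample of rate $\rho=p/4$, then w.h.p.*

$$\|\Delta\|_1\le b\big(\|\Delta_\Gamma\|_{1,2}+\|\Delta^\perp\|_*\big)\qquad\text{for all }\Delta\in\mathbb R^{n\times m}.\tag{13}$$

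The next lemma is deterministic.

**Lemma 4.** *Let $M=[M_J\ M_O]$, where $M_J$ has column space $S^i$ with basis $U$ and row space with basis $V$. Assume that (13) holds on the block $J$ and that $\lambda^2|O|\le1/2$. Assume that each column of $M_O$ lies in some $S^{ij}$, and that its observed set is regular at rate $\rho$ for $\{S^i,S^j\}$. Then $L$ has column space $S^i$ for every minimizer $(L,C)$ of (1).*

The neighbor matrices are independent of $\Omega''$. Conditioning on them, we see that Lemmas 1–4 and (8) place every $S^i$ among the candidates.

*3) Refinement and subspace assignment.*

**Lemma 5.** *W.h.p., if every $S^i$ is a candidate, then Subroutine 3 keeps exactly $S^1,\dots,S^k$.*

**Lemma 6.** *Given $S^1,\dots,S^k$, a column is completed correctly whenever its observed set is regular for this family.*

Regularity in Lemma 6 involves $k(k+1)/2$ pairs. It therefore fails with probability at most $\frac12k(k+1)\delta_0\le(4k(k-1)+2)\delta_0$.

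The whole method fails with probability at most $3\delta_0$. Lemma 1 contributes $3\delta_0/2$, property (R) contributes $\delta_0$, and all the w.h.p. events together contribute $\delta_0/2$. This proves Theorem 1. ∎

### C. Proof of Lemma 1

By A3 and (2), some $S^i_{\epsilon_0}$ contains no seed with probability at most $ke^{-s_0v_0p_*}\le\delta_0$. Since $np'\ge3np/4\ge3\zeta_0/2$, each seed passes step 1 w.h.p.

Fix $t_0$ of the seed's observed positions. Since $p'\ge p^2$, any other column is observed at all of them with probability at least $p^{2t_0}$. By (2), $h+1\le\ell/2$, so by (7) the expected number of eligible columns is at least $3\ell/2$. Thus the seed passes step 2 w.h.p. By symmetry among columns, its sample is a uniform $\ell$-subset of the other $N-1$ columns.

*Distances.* Let $x\in S^i_{\epsilon_0}$ be a seed, let $y$ be a sampled column, and suppose $z=x-y\ne0$. Steps 1 and 2 depend on the observed sets only through their sizes and overlap sizes. By symmetry among rows, the overlap $\omega$ of $x$ and $y$ is uniform given its size.

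By (9), $\|z\|_\infty^2\le\frac{3\nu}{(1-2\theta)n}\|z\|^2$. So $\|z_\omega\|^2/\|z\|_\infty^2$ is a sum of $[0,1]$-valued terms with mean at least $8\Lambda$. If $y\in S^i$, the mean is at least $24\Lambda$. Chernoff's bounds with $t=1/2$ show that each of the following fails with probability at most $e^{-\Lambda}$:

- if $\|z\|\ge\epsilon_0$, step 3 rejects $y$;
- if $y\in S^i$ and $\|z\|\le\sigma$, step 3 retains $y$.

The two cases are disjoint, so the total over all pairs is at most $s_0\ell e^{-\Lambda}=\delta_0/2$. Outside this event, every retained column lies in $S^i$ or in some $S^{ij}$.

*Counts.* Put $\pi=v_1\sigma^rp_i$, so that $\pi\ell\ge2n$. The expected number of sampled pure columns of type $i$ within $\sigma$ of $x$ is at least $\pi\ell-1$. By (7), the expected number of sampled mixed columns at distance less than $\epsilon_0$ is at most $2\gamma\pi\ell$. W.h.p. these counts are at least $\pi\ell/2\ge n$ and at most $4\gamma\pi\ell$, respectively.

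Outliers therefore make up at most a fraction $8\gamma$ of the retained columns. This finishes the proof if at most $2n$ columns are retained. Otherwise step 4 keeps at most $32\gamma n\le n$ outliers w.h.p., and hence at least $n$ inliers. ∎

### D. Proof of Lemma 2

Let $x\in S^i_{\epsilon_0}$ be a seed. Put $\tau=\sigma/3$ and $\kappa=12/K_0$. Given a unit vector $u\in S^i$, choose its sign so that $\langle u,x\rangle\ge0$. The point $x'=(1-\tau)x+\tau u$ satisfies

$$\|x'\|\le1,\qquad\|x'-x\|\le2\tau,\qquad\langle u,x'\rangle\ge\tau.$$

In particular $x'\in S^i_{\epsilon_0/6}$. By A3, at least $\tilde v_1(\tau/2)^rp_iN$ pure columns $y$ of type $i$ lie within $\tau/2$ of $x'$. Each has $\|y-x\|\le\sigma$ and $\langle u,y\rangle\ge\tau/2$.

Hence $\sum yy^T\succeq\kappa p_iN\,I$ on $S^i$, where the sum runs over the pure columns of type $i$ within $\sigma$ of $x$. Since $\kappa p_iN\ge\kappa n\ge2$, removing the seed costs at most a factor of two. By the matrix Chernoff bound, the sampled terms sum to at least $(\kappa p_i\ell/4)I\succeq(\kappa n/2)I$ w.h.p.

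Outside the distance event of Appendix C, all these columns are retained. Also, w.h.p. at most $2p_i\ell+4\gamma\pi\ell\le3p_i\ell$ columns are retained in total. If step 4 subsamples, the resulting sum has mean at least $(\kappa n/6)I$, so it is at least $(\kappa n/12)I$ w.h.p.

In either case, $G=\sum_{\text{inliers}}yy^T\succeq(n/K_0)I$ on $S^i$. So the inliers span $S^i$. The squared row norms of $V$ are the numbers $y^TG^{-1}y$, which are at most $K_0/n\le K_0\nu/n$. The total failure probability is at most $\delta_0$. ∎

### E. Proof of Lemma 3

Let $R_{aj}=\varepsilon_{aj}\mathbf 1_{(a,j)\in\Gamma}/\rho$, with independent signs $\varepsilon_{aj}$. We claim that w.h.p.

$$\|R\|\le b/16,\qquad\|R-R^\perp\|_\infty\le1/16.\tag{14}$$

The first bound is Bernstein's inequality with $w=1/\rho$ and $v=2n/\rho$.

For the second, the map $\Delta\mapsto\Delta-\Delta^\perp$ is an orthogonal projection of $\mathbb R^{n\times m}$. Its diagonal entries are at most $\|U^Te_a\|^2+\|V^Te_j\|^2\le2K\nu/n$. Since it is a projection, all its entries and squared row norms obey the same bound. Apply the scalar Bernstein inequality to each entry of $R-R^\perp$, with $v=w=2K\nu/(n\rho)$.

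Now let $\mathcal D=\{\Delta:\|\Delta\|_1+b\|\Delta^\perp\|_*\le1\}$. Since

$$\langle R,\Delta\rangle=\langle R-R^\perp,\Delta\rangle+\langle R,\Delta^\perp\rangle,$$

we have $\sup_{\mathcal D}|\langle R,\Delta\rangle|\le1/16$ under (14). This supremum never exceeds $1/\rho\le n$. Put

$$F=\sup_{\Delta\in\mathcal D}\big|\rho^{-1}\|\Delta_\Gamma\|_1-\|\Delta\|_1\big|.$$

Symmetrization and contraction with $\Phi(t)=(t-\frac14)_+$ give

$$\tfrac14\,\mathbb P(F>\tfrac12)\le\mathbb E\Phi(F)\le4n\,\mathbb P\big((14)\text{ fails}\big).$$

So $F\le1/2$ w.h.p. By homogeneity, every $\Delta$ then satisfies

$$\|\Delta\|_1\le\frac2\rho\|\Delta_\Gamma\|_1+b\|\Delta^\perp\|_*.$$

Finally, w.h.p. no column of $\Gamma$ has more than $np$ entries. By Cauchy–Schwarz, $\frac2\rho\|\Delta_\Gamma\|_1\le8\sqrt{n/p}\,\|\Delta_\Gamma\|_{1,2}\le b\|\Delta_\Gamma\|_{1,2}$. ∎

### F. Proof of Lemma 4

Let $(L,C)$ be a minimizer, with value $f$, and put $\Delta=L_J-M_J$. Convex duality gives a multiplier $Q$ supported on $\Gamma$, with $\|Q\|\le1$ and column norms at most $\lambda$, such that $\langle Q,M\rangle=f$ and $\langle Q,L\rangle=\|L\|_*$.

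*Step 1: eliminating the outliers.* Let $Y$ be any matrix supported on the block $O$ of $\Gamma$, with column norms at most $\lambda$. Then $\|Y\|^2\le1/2$. Define

$$B=(I-YY^T)^{1/2},\qquad\phi(Y)=\|BM_J\|_*+\langle Y,M_O\rangle,$$

and note that $\|B^{-1}\|\le\sqrt2$.

If $\|Z\|\le1$, then $\|[BZ\ \ Y]\|\le1$. Maximizing over $Z$ gives $\|L\|_*\ge\|BL_J\|_*+\langle Y,L_O\rangle$. Feasibility gives $\lambda\|C\|_{1,2}\ge\lambda\|\Delta_\Gamma\|_{1,2}+\langle Y,M_O-L_O\rangle$. Adding the two,

$$f-\phi(Y)\ge\|B(M_J+\Delta)\|_*-\|BM_J\|_*+\lambda\|\Delta_\Gamma\|_{1,2}.\tag{15}$$

For $Y=Q_O$ we have $Q_JQ_J^T\preceq B^2$, so $\|B^{-1}Q_J\|\le1$. Therefore

$$f=\langle B^{-1}Q_J,BM_J\rangle+\langle Q_O,M_O\rangle\le\phi(Q_O).$$

*Step 2: choosing $Y$.* For an outlier in $S^{ij}$ with observed set $\omega$, project the corresponding column of $Q_O$ orthogonally onto $(S^{ij})_\omega$. Let $Y$ consist of these projections $y$.

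The projection preserves inner products with vectors of $S^{ij}$. So it changes neither $\langle Q_O,M_O\rangle$ nor $Q_O^TM_J$, and the latter determines $M_J^TB^2M_J$. Hence $\phi(Y)=\phi(Q_O)$, and the left side of (15) is at most zero.

Write $y=(z_1+z_2)_\omega$ with $z_1\in S^i$ and $z_2\in S^j$. Since $\|y\|\le\lambda$, (9)–(11) give

$$\|y\|_\infty\le\lambda\sqrt{8\nu/(n\rho)},\qquad\|U^Ty\|\le\lambda\sqrt{1.01\rho}.$$

Thus every row of $B^2U=U-\sum_yyy^TU$ has norm at most

$$(1+3\lambda^2|O|)\sqrt{\nu/n}\le2.5\sqrt{\nu/n}.$$

*Step 3: the inliers are exact.* Let $H$ be the polar factor of $BM_J$, that is, its compact singular value decomposition with the singular values replaced by ones. Let $\Pi$ be the orthogonal projection onto $(BS^i)^\perp$, and put $W=\Pi B\Delta(I-VV^T)$. Pairing with the sum of the polar factors of $BM_J$ and $W$ gives the usual subgradient inequality

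$$\|B(M_J+\Delta)\|_*-\|BM_J\|_*\ge\langle BH,\Delta\rangle+\|W\|_*.$$

We can write $H=BUAV^T$ with $\|A\|\le\|B^{-1}\|\le\sqrt2$. By Step 2, $\|BH\|_\infty\le4\sqrt K\nu/n$.

Moreover, $B^{-1}(I-\Pi)$ has range $S^i$, so $\Delta^\perp=(I-UU^T)B^{-1}W$. Hence $\|W\|_*\ge\|\Delta^\perp\|_*/\sqrt2\ge\lambda\|\Delta^\perp\|_*$.

Substituting in (15), and then using (13) and (3),

$$0\ge\lambda\big(\|\Delta_\Gamma\|_{1,2}+\|\Delta^\perp\|_*\big)-\frac{4\sqrt K\nu}{n}\|\Delta\|_1\ge\frac{\sqrt K\nu}{n}\|\Delta\|_1.$$

So $L_J=M_J$.

*Step 4: there are no further directions.* Let $L=U_L\Sigma V_L^T$ be a compact singular value decomposition. From $\langle Q,L\rangle=\|L\|_*$ and $\|Q\|\le1$ we get $V_L=Q^TU_L$.

Take $u\perp S^i$ and put $g=\Sigma U_L^Tu$. The vector $L^Tu=V_Lg$ vanishes on $J$. Hence $\|g\|=\|Q_O^TU_Lg\|\le\|g\|/\sqrt2$. So $L^Tu=0$, and the column space of $L$ is $S^i$. ∎

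### G. Proof of Lemma 5

W.h.p. there are at least $n/2$ pure test columns of each type. Condition on everything except the part of $\Omega''$ in the test columns. This fixes the candidates, and we consider only those that satisfy A1. W.h.p. the observed set of each test column is regular for these candidates together with the $S^i$.

We first show that if $S^i\not\subset T$, then w.h.p. the candidate $T$ fails to fit some pure test column of type $i$. Fix $z\in S^i\setminus T$. A sample $\omega$ of rate $p/4$ can be coupled to contain two independent samples of rate $p/8$.

With probability at least $1/2$, the first sample is regular for $T$. Then at most one $t\in T$ agrees with $z$ on it. If such a $t$ exists, the second sample meets a coordinate where $t\ne z$ with probability at least $p/8$. So $z_\omega\notin T_\omega$ with probability at least $p/16$. By (12), $T$ fits all pure test columns of type $i$ with probability at most $e^{-np/32}$.

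Now let $T\notin\{S^1,\dots,S^k\}$ fit a test column whose type involves $i$. By (12), each unit vector $z\in S^i$ agrees on $\omega$ with some $t\in T$. By (10),

$$\|z-t\|\le\frac{1+\|t\|}{10}\le\frac{2+\|z-t\|}{10},$$

so $\operatorname{dist}(z,T)\le2/9$. It follows that $\dim T\ge\dim S^i$, and that $T$ fails the separation test against $S^i$.

We claim that $S^i$ precedes $T$ in the order. This is clear if $\dim T>\dim S^i$. If the dimensions are equal, symmetry of principal angles puts every unit vector of $T$ within $2/9$ of $S^i$. Then $T$ fits no test column whose type involves some $j\ne i$, since that would put the unit vectors of $S^j$ within $4/9$ of $S^i$, contrary to A2. So $T$ fits only pure test columns of type $i$, and it misses one of them. Since $S^i$ fits them all, the claim follows.

By induction along the order, each true subspace is kept, by A2, and each false candidate is rejected by a true subspace that precedes it. ∎

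### H. Proof of Lemma 6

Let $x$ be the column and $\omega$ its observed set. The space $E$ of its type fits $x$, so the search finds some $T=S^j$ or $T=S^{jj'}$ that fits. By (12), $S^i_\omega\subset T_\omega$ for each summand $S^i$ of $E$.

If $S^i$ were not a summand of $T$, a nontrivial sum of vectors from at most three distinct subspaces would vanish on $\omega$, contrary to (11). Hence $x\in T$. By (11) again, $x$ is the only vector of $T$ with the observed entries. ∎
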